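# On the Transfer of Denoising Guarantees from Gaussian to Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) are trained on additive white Gaussian noise (AWGN) of known variance, but the noise they meet in use has an uncertain level and law. This paper shows that the price of this uncertainty depends neither on the dimension nor on the data. For every denoiser $f$ there is a denoiser $g$ whose mean square error (MSE), at every signal and under every $\sigma$-sub-Gaussian noise vector, is at most a constant times the MSE of $f$ at the same signal in AWGN of level $\eta>2\sigma$. Nothing is assumed about $f$, and the noise may be correlated, discrete, and signal-dependent. For Gaussian noise of unknown covariance, the sharp constant is $\eta^2/(\eta^2-\sigma^2)$. We also determine when an exact DM is robust without modification. It is robust if the noise level it assumes exceeds the sub-Gaussian parameter of the noise, and it can fail by an unbounded factor if that level is below the parameter.

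## 1 INTRODUCTION

Fesl et al. (2025) propose to use a pre-trained DM as a general-purpose denoiser, by starting its reverse process at the timestep that matches the signal-to-noise ratio (SNR) of the observation. Their analysis assumes AWGN of known variance. They observe that SNR errors of up to $\pm3$ dB hardly affect the MSE, and they leave other noise models open.

Perturbation arguments cannot explain such robustness in a high dimension $N$. Two white Gaussian noises with slightly different variances already become mutually singular as $N$ grows, so a change of measure costs a factor exponential in $N$. A Lipschitz estimate costs an additive term proportional to $N$, which is the order of the error of not denoising at all. In statistics, Gaussian results are accordingly extended to other noises one estimator or one signal class at a time. We ask whether there is a general principle: *Can everything that a denoiser achieves in AWGN also be achieved when only a bound on the noise scale is known?* Up to constants, it can.

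**Theorem 1.1 (Main result (informal)).** *Let $z\sim\mathcal N(0,I_N)$. For every denoiser $f:\mathbb R^N\to\mathbb R^N$ there is a denoiser $g$ such that*
$$
\mathbb E\|g(x+n)-x\|^2\le 2\,\mathbb E\|f(x+5\sigma z)-x\|^2
$$
*for every signal $x\in\mathbb R^N$ and every $\sigma$-sub-Gaussian vector $n$.*

The contributions are as follows.

1) We prove this transfer principle for three noise classes. The constants are explicit and tend to one as the SNR margin grows.

2) We prove a version for tails. If $f$ is accurate in AWGN with some positive probability, then $g$ is accurate in sub-Gaussian noise with high probability.

3) We bound the MSE of an unmodified DM under simultaneous mismatch of the prior and the noise. For pure SNR mismatch, we obtain a bound with the optimal constant.

4) We prove lower bounds. The constant for Gaussian noise of unknown covariance is exact, sub-Gaussian noise requires a strictly positive SNR margin, and an unmodified DM has no dimension-free guarantee when it underestimates the noise.

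## 2 RELATED WORK

**Mismatched Denoising.** Verdú (2010) expresses the excess MSE caused by a wrong prior, integrated over the SNR, as a relative entropy. Chen and Wu (2026) give sharp bounds at a fixed SNR for compactly supported scalar priors. Both works keep the noise model correct. Renaud et al. (2023) bound the effect of model errors on plug-and-play sampling. Kadkhodaie et al. (2026) and Shen (2026) study AWGN of unknown level through conditions on the data, such as low intrinsic dimension, under which the level can be estimated. Our results need no such conditions.

We do not use the convergence theorems of Fesl et al. (2025) or the Lipschitz constant in their Lemma 4.1. That constant does not hold for exact models in general: for standard Gaussian data, the exact reverse mean is $\sqrt{\alpha_t}\,x_t$, whose slope exceeds it.

**Comparison with Gaussian Noise.** The majorizing measure theorem of Talagrand (1987) bounds suprema of sub-Gaussian processes by Gaussian ones, and van Handel (2025) extends this comparison to all convex functionals. The loss of a denoiser is generally not convex in the noise, so these theorems do not apply to it. Lapidoth (1996) shows that nearest-neighbor decoding of random Gaussian codebooks is insensitive to the noise law. The closest estimation results known to us identify Gaussian and sub-Gaussian minimax rates over convex and star-shaped sets through local entropy (Neykov, 2023; Prasadan and Neykov, 2024). We compare entire risk functions, for arbitrary estimators.

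**Aggregation.** Our estimators are built from known procedures: exponential weights (Leung and Barron, 2006), progressive mixtures (Yang, 2000; Catoni, 2004), and $Q$-aggregation (Dai et al., 2012). Comparing two log-partition functions is the localization technique of Zhang (2006) and Catoni (2007); see also Mourtada et al. (2023). The resulting bounds contain a complexity term that is estimated separately for each problem. The new step here is to aggregate over the output distribution of the Gaussian denoiser itself. The complexity term then has nonpositive mean by the data processing inequality.

## 3 PRELIMINARIES

**Problem Formulation.** We observe $y=x+n\in\mathbb R^N$. A denoiser is a Borel map from $\mathbb R^N$ to itself. Throughout, $z\sim\mathcal N(0,I)$ is independent of the signal and of $n$, and $D(\cdot\|\cdot)$ denotes relative entropy in nats. We write
$$
R(g;x,n)=\mathbb E\|g(x+n)-x\|^2,\qquad R_\eta(f;x)=R(f;x,\eta z).
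$$
A random signal $X\sim P$ always has a finite second moment. We denote by $\operatorname{mmse}(\eta)$ the MSE of the conditional mean estimator (CME) $\mathbb E[X\mid X+\eta z]$.

Fix a noise scale $\sigma>0$ and a reference level $\eta>0$, and set $r=\sigma/\eta$ and $\gamma=\eta^{-2}$. We consider three nested classes of centered noise, each with an associated constant $c$.

| Class | Condition on $n$ | $c$ |
|---|---|---|
| $\mathcal G(\sigma)$, Gaussian | $n\sim\mathcal N(0,C)$ for some $C\preceq\sigma^2I$ | $r^2$ |
| $\mathcal C(\sigma)$, convexly dominated | $\mathbb E\phi(n)\le\mathbb E\phi(\sigma z)$ for all convex $\phi$ | $r$ |
| $\mathcal S(\sigma)$, sub-Gaussian | $\mathbb Ee^{\langle v,n\rangle}\le e^{\sigma^2\lVert v\rVert^2/2}$ for all $v$ | $2r$ |

The law of $n$ may depend on $x$ and is unknown to the denoiser. For $x\in[-1,1]^N$, for instance, Hoeffding's lemma places one-bit quantization with independent uniform dither on $[-1,1]$ in $\mathcal S(1)$. Keeping each entry independently with probability $p$ and rescaling by $1/p$ gives noise in $\mathcal S(1/(2p))$.

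**Diffusion Models.** After rescaling, timestep $t$ of a DM (Ho et al., 2020) corresponds to AWGN of variance $\rho^2=(1-\bar\alpha_t)/\bar\alpha_t$. We treat $\rho$ as continuous. For a prior $Q$, let
$$
Q_\rho(du\mid y)\propto e^{-\|y-u\|^2/(2\rho^2)}Q(du),\qquad m_{Q,\rho}(y)=\int u\,Q_\rho(du\mid y).
$$
A DM is *exact for $Q$* if its prediction of the clean signal equals $m_{Q,\rho}$ at every input and level. Its continuous-time reverse process, started from $y$ at level $\rho$, then returns a sample of $Q_\rho(\cdot\mid y)$. The prior $Q$ need not equal $P$.

## 4 DENOISING UNDER NOISE MISMATCH

### 4.1 The Proposed Denoisers

Let $Q$ be a prior and let $a>b>0$. The *averaging denoiser* adds noise to the observation and averages the DM's predictions uniformly in SNR:
$$
g_{\mathrm{av}}(y)=\frac1{a-b}\int_b^a\mathbb E\,m_{Q,1/\sqrt s}\Big(y+\sqrt{\tfrac1s-\tfrac1a}\;z\Big)\,ds. \tag{1}
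$$
The *fixed-point denoiser* $g_{\mathrm{fp}}(y)$ uses a single timestep. It is the solution $\hat x$ of
$$
\hat x=m_{Q,1/\sqrt b}\Big(\hat x+\frac ab\,(y-\hat x)\Big). \tag{2}
$$
This equation is the optimality condition of a strongly convex problem, so it has exactly one solution (Appendix B). Estimator (1) is a progressive mixture, and (2) is $Q$-aggregation with an entropic penalty.

### 4.2 An Information Inequality

Both denoisers are analyzed through the log-partition function
$$
F_x(s,h)=\log\int\exp\Big(\langle h,u-x\rangle-\frac s2\|u-x\|^2\Big)\,Q(du),\qquad s>0.
$$

**Lemma 4.1.** *Let $Q$ be any prior. Given $X=x$, let $\zeta$ have a law with relative entropy $k(x)$ with respect to $\mathcal N(0,\eta^2I)$, where $\mathbb Ek(X)<\infty$. Then*
$$
\mathbb EF_X(\gamma,\gamma\zeta)+I(X;X+\zeta)\le\mathbb Ek(X). \tag{3}
$$

*Proof sketch:* The difference between the two sides is a relative entropy. See Appendix A.

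**Discussion:** For $\zeta=\eta z$, this is the familiar variational upper bound on mutual information; compare Haussler and Opper (1997). We use it to cancel the mutual information, which can be much larger than $\operatorname{mmse}(\eta)/\eta^2$ and therefore must not remain in the final bound.

### 4.3 Analysis for a Known Prior

**Theorem 4.2.** *Fix one of the three classes and suppose that $c<1$. Let $X\sim P$, let $\mathbb ER_\eta(f;X)<\infty$, and let $Q$ be the law of $f(X+\eta z)$. For $\mathcal G(\sigma)$, take $g=g_{\mathrm{av}}$ and $a=\sigma^{-2}$. For $\mathcal C(\sigma)$ and $\mathcal S(\sigma)$, take $g=g_{\mathrm{fp}}$ and $a=(\sigma\eta)^{-1}$. In all cases, set $b=ca$. If the conditional law of $n$ given $X$ lies in the class, then*
$$
\mathbb E\|g(X+n)-X\|^2\le\frac{\mathbb ER_\eta(f;X)}{1-c}.
$$

*Proof sketch:* We compare $g$ with the conditional law of $U=f(X+\eta z)$ given $X$. This costs $I(X;U)$ plus a log-partition function, which is convex in the noise. The noise can therefore be replaced by AWGN, and Lemma 4.1 shows that the sum of the two terms is nonpositive. See Appendix B.

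**Discussion:** Taking $f$ to be the CME gives the bound $\operatorname{mmse}(\eta)/(1-c)$. Up to the margin between $\sigma$ and $\eta$ and this constant, AWGN is thus the least favorable noise for every prior. The bound is attained by a DM that models the *denoised* data.

### 4.4 Analysis without a Prior

**Theorem 4.3 (Main Result).** *Fix one of the three classes, suppose that $c<1$, and let $\kappa>1/(1-c)$. For every $N$ and every denoiser $f$ there is a denoiser $g$ such that*
$$
R(g;x,n)\le\kappa\,R_\eta(f;x) \tag{4}
$$
*for all $x\in\mathbb R^N$ and all $n$ in the class.*

*Proof sketch:* Theorem 4.2 holds for every prior. A separating hyperplane argument, in the tradition of Wald (1950), turns it into a bound at finitely many signals. Weak compactness then gives one denoiser for all signals. See Appendix C.

**Theorem 4.4.** *Let $\eta\ge6\sigma$. For every denoiser $f$ there is a denoiser $g$ such that, for all $x\in\mathbb R^N$ and $n\in\mathcal S(\sigma)$,*
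$$
\mathbb E\exp\Big(\frac{\|g(x+n)-x\|^2}{\eta^2}\Big)\le\Big[\mathbb E\exp\Big(-\frac{3\|f(x+\eta z)-x\|^2}{\eta^2}\Big)\Big]^{-2}. \tag{5}
$$
*In particular, if $\|f(x+\eta z)-x\|\le\varepsilon$ with probability at least $p$, then with probability at least $1-\delta$,*
$$
\|g(x+n)-x\|^2\le6\varepsilon^2+\eta^2\log\frac1{p^2\delta}.
$$

*Proof sketch:* We tilt the Gaussian noise toward outcomes on which $f$ is accurate, and pay for the tilt through the right side of (3). See Appendix D.

**Discussion:** The map $f$ may be a trained network, the multi-step denoiser of Fesl et al. (2025), or any estimator from the statistical literature. Every MSE oracle inequality, adaptive bound, and superefficiency property of $f$ in AWGN passes to $g$, up to the factor $\kappa$. For example, over an arbitrary set of signals, the minimax risk under $\mathcal S(\sigma)$ lies between the AWGN minimax risk at level $\sigma$ and twice that at level $4\sigma$.

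These results cannot be obtained by simulating an AWGN observation. The signal $0$ with noise uniform on $\{\pm\sigma\}^N$ produces the same observation as a uniform signal in $\{\pm\sigma\}^N$ without noise. In AWGN of any fixed level, an energy detector separates these two cases as $N\to\infty$. The transfer principle therefore fails for hypothesis testing, although it holds for estimation under the MSE.

### 4.5 Robustness of the Unmodified DM

**Theorem 4.5.** *Let $X\sim P$ and $y=X+n$. Let $\hat X$ be either $m_{Q,\rho}(y)$ or a sample of $Q_\rho(\cdot\mid y)$.*

*(a) If the conditional law of $n$ given $X$ lies in $\mathcal S(\sigma)$, then*
$$
\mathbb E\|\hat X-X\|^2\le\frac{2\operatorname{mmse}(\eta)+2\rho^2D(P\|Q)}{1-\sigma^2/\rho^2-\rho^2/\eta^2} \tag{6}
$$
*for every $\eta$ that makes the denominator positive.*

*(b) If $Q=P$ and $n$ is AWGN of level $\sigma\le\rho$, then*
$$
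\mathbb E\|\hat X-X\|^2\le2\operatorname{mmse}(\rho^2/\sigma). \tag{7}
$$

*Proof sketch:* The posterior second moment about the true signal equals $-2\partial_sF_x$. Convexity in $s$ and Lemma 4.1 control this derivative. See Appendix E.

**Discussion:** Whenever $\rho>\sigma$, some $\eta$ is admissible in (6). For $\rho=2\sigma$, the MSE is at most $4\operatorname{mmse}(4\sigma)+16\sigma^2D(P\|Q)$.

A matched posterior sampler has MSE $2\operatorname{mmse}$. Hence (7) says that a DM which overestimates the noise by $\delta$ dB is no worse than a matched sampler facing $2\delta$ dB more noise than is actually present.

## 5 LOWER BOUNDS

**Theorem 5.1.** *In each of the following cases, there are $N$ and $f$ for which no $g$ satisfies (4).*

*(a) The class is $\mathcal G(\sigma)$, with $r<1$ and $\kappa<1/(1-r^2)$.*

*(b) The class is $\mathcal S(\sigma)$, with $r>\sqrt e/2$ and any finite $\kappa$.*

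*Proof sketch:* In (a), the noise vanishes on the active block of a block-sparse signal and thereby hides it. In (b), discrete Gaussian noise moves a lattice point to the midpoint of two lattice points. See Appendix F.

**Theorem 5.2.** *Let $Q=P$ and $\hat X=m_{P,\rho}(X+n)$.*

*(a) For every $\sigma<\rho$, the constant $2$ in (7) is the smallest one that is valid for all $N$ and $P$.*

*(b) Let the entries of $n$ be i.i.d. and independent of $X$, with a fixed law outside $\mathcal S(\rho)$. Then, for every $\eta$, the ratio $\mathbb E\|\hat X-X\|^2/\operatorname{mmse}(\eta)$ is unbounded over $N$ and $P$.*

*Proof sketch:* In both cases, a component of small prior weight takes over the mismatched posterior. See Appendix G.

**Discussion:** The constant in Theorem 4.3 is sharp for $\mathcal G(\sigma)$, and it is within a factor $1+r<2$ of sharp for $\mathcal C(\sigma)$. For both classes, a dimension-free transfer exists exactly when $\eta>\sigma$.

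Theorem 5.2(b) includes AWGN of any level $\sigma>\rho$. The two directions of SNR mismatch therefore behave differently. A guarantee for overestimated noise holds for every prior, whereas robustness to underestimated noise depends on the data.

## 6 CONCLUSION

Any MSE guarantee in AWGN implies a corresponding guarantee in all sub-Gaussian noise, signal by signal, at the cost of a constant factor and a constant SNR margin. An exact DM has such a guarantee on average over the data without modification, provided that it is run at a level above the sub-Gaussian parameter of the noise.

**Limitations.** Theorems 4.3 and 4.4 establish existence and do not provide an efficient algorithm. The explicit denoisers of Theorems 4.2 and 4.5 require a DM that is exact for some prior at all inputs, which a small training loss does not guarantee. The smallest margin $\eta^2/\sigma^2$ for sub-Gaussian noise remains open. Our results place it between $4/e$ (1.68 dB) and $4$ (6.02 dB).

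## Appendix A: Properties of $F$ and Proof of Lemma 4.1

The function $F_x$ is smooth and jointly convex in $(s,h)$. The probability measure that it normalizes is $\nu=Q_{1/\sqrt s}(\cdot\mid x+h/s)$. Writing a bar for the mean of a measure, we have
$$
\nabla_hF_x=\bar\nu-x,\qquad\nabla_h^2F_x=\operatorname{Cov}(\nu),\qquad-2\partial_sF_x=\int\|u-x\|^2\,d\nu. \tag{8}
$$
By the Gibbs variational principle, every probability measure $\mu$ with a finite second moment satisfies
$$
F_x(s,h)\ge\langle h,\bar\mu-x\rangle-\frac s2\int\|u-x\|^2\,d\mu-D(\mu\|Q), \tag{9}
$$
with equality for $\mu=\nu$.

The equality case gives $F_x\le\|h\|^2/s-\frac s4\int\|u-x\|^2d\nu$. Taking $\mu$ to be $Q$ conditioned on a fixed ball gives a lower bound on $F_x$. Together, these show that $F_x$ and the quantities in (8) are $O(1+\|x\|^2+\|h\|^2)$, locally uniformly in $s$. This justifies the expectations and differentiations below.

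Define $\Phi(x)=\mathbb EF_x(\gamma,z/\eta)$. For $n\in\mathcal C(\sigma)$, convexity in $h$ gives
$$
\mathbb EF_x\big(\gamma,n/(\sigma\eta)\big)\le\Phi(x). \tag{10}
$$
For $n\in\mathcal S(\sigma)$ and any $a>0$,
$$
\mathbb EF_x(\gamma+a^2\sigma^2,an)\le F_x(\gamma,0)\le\Phi(x). \tag{11}
$$
The first step in (11) moves the expectation inside the logarithm and applies the sub-Gaussian bound. The second is Jensen's inequality in $h$.

**Proof of Lemma 4.1.** Let $\varphi$ be the density of $\mathcal N(0,\eta^2I)$ and let $q=Q*\varphi$. Expanding the square shows that
$$
F_x(\gamma,\gamma\zeta)=\log\frac{q(x+\zeta)}{\varphi(\zeta)}.
$$
Let $p_x$ be the conditional density of $\zeta$, and let $p$ be the density of $Y=X+\zeta$. The hypothesis implies $\mathbb E\|\zeta\|^2<\infty$. Hence $I(X;Y)$ is finite, since it is at most the mean relative entropy of the conditional law of $Y$ with respect to $\varphi$. The left side of (3) equals
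$$
\mathbb E\log\frac{q(Y)}{\varphi(\zeta)}+\mathbb E\log\frac{p_X(\zeta)}{p(Y)}=\mathbb Ek(X)-D(p\|q)\le\mathbb Ek(X).\qquad\blacksquare
$$

For $\zeta=\eta z$, the lemma reads
$$
\mathbb E\Phi(X)\le-I(X;X+\eta z). \tag{12}
$$

## Appendix B: Proof of Theorem 4.2

We begin with the basic inequality of $Q$-aggregation.

**Lemma B.1.** *Equation (2) has a unique solution, which is continuous in $y$. For all $x,n\in\mathbb R^N$ and every $\mu$ with a finite second moment,*
$$
\frac{a-b}2\|g_{\mathrm{fp}}(x+n)-x\|^2\le F_x(b,an)-a\langle n,\bar\mu-x\rangle+\frac a2\int\|u-x\|^2d\mu+D(\mu\|Q). \tag{13}
$$

*Proof.* Let $\Lambda(h)=F_0(b,h)$, with convex conjugate $\Lambda^*$. The function
$$
w\mapsto\Lambda^*(w)+\tfrac{a-b}2\|w\|^2-a\langle y,w\rangle
$$
is proper, lower semicontinuous, and strongly convex. It therefore has a unique minimizer $\hat x$, which depends continuously on $y$. The optimality condition is $\hat x=\nabla\Lambda(ay-(a-b)\hat x)$, which is (2).

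Put $y=x+n$ and $h=bx+an$, so that $ay=(a-b)x+h$. Comparing the objective at $\hat x$ and at $\bar\mu$ gives
$$
\tfrac{a-b}2\|\hat x-x\|^2\le\big[\langle h,\hat x\rangle-\Lambda^*(\hat x)\big]+\big[\Lambda^*(\bar\mu)-\langle h,\bar\mu\rangle\big]+\tfrac{a-b}2\|\bar\mu-x\|^2.
$$
The first bracket is at most $\Lambda(h)=F_x(b,an)+a\langle n,x\rangle+\frac b2\|x\|^2$. By (9), $\Lambda^*(\bar\mu)\le\frac b2\int\|u\|^2d\mu+D(\mu\|Q)$. The two brackets thus sum to at most
$$
F_x(b,an)-a\langle n,\bar\mu-x\rangle+\frac b2\int\|u-x\|^2d\mu+D(\mu\|Q).
$$
The bound $\|\bar\mu-x\|^2\le\int\|u-x\|^2d\mu$ completes the proof. $\blacksquare$

Now let $\mu_x$ be the law of $f(x+\eta z)$, and set $B(x)=\Phi(x)+D(\mu_x\|Q)$. Since $Q$ is the law of $U=f(X+\eta z)$, data processing gives
$$
\mathbb ED(\mu_X\|Q)=I(X;U)\le I(X;X+\eta z).
$$
Thus $\mathbb EB(X)\le0$ by (12). As $b=ca$, it suffices to show that
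$$
\frac{a-b}2R(g;x,n)\le\frac a2R_\eta(f;x)+B(x) \tag{14}
$$
for every $n$ in the class and every $x$ at which the right side is finite.

**The classes $\mathcal C(\sigma)$ and $\mathcal S(\sigma)$.** Here $a^2\sigma^2=\gamma$. We have $b=\gamma$ for $\mathcal C(\sigma)$ and $b=\gamma+a^2\sigma^2$ for $\mathcal S(\sigma)$. Take expectations in (13) with $\mu=\mu_x$. The linear term vanishes because $n$ is centered, and (10) or (11) yields (14).

**The class $\mathcal G(\sigma)$.** Here $a=\sigma^{-2}$, $b=\gamma$, and $n\sim\mathcal N(0,C)$. For $s\in[b,a]$, set
$$
h_s=sn+\sqrt{s-s^2\sigma^2}\,z,\qquad H(s)=\mathbb EF_x(s,h_s).
$$
The function $H$ is continuous on $[b,a]$. The vector $h_s$ is centered Gaussian with covariance $\Gamma_s=sI-s^2(\sigma^2I-C)$, so that $\Gamma_s\preceq sI$ and $\Gamma_s'\preceq I$.

Let $\nu_s$ be the measure in (8) at $(s,h_s)$. For $b<s<a$, Gaussian interpolation gives
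$$
H'(s)=\frac12\mathbb E\Big[\operatorname{tr}\big(\Gamma_s'\operatorname{Cov}(\nu_s)\big)-\int\|u-x\|^2d\nu_s\Big]\le-\frac12\mathbb E\|\bar\nu_s-x\|^2.
$$
The mean $\bar\nu_s$ is exactly the prediction averaged in (1). Integrating and applying Jensen's inequality, we obtain
$$
\frac{a-b}2R(g_{\mathrm{av}};x,n)\le H(b)-H(a).
$$
Convexity and $\Gamma_b\preceq\gamma I$ give $H(b)\le\Phi(x)$. Inequality (9) with $\mu=\mu_x$ gives $-H(a)\le\frac a2R_\eta(f;x)+D(\mu_x\|Q)$. This proves (14). $\blacksquare$

## Appendix C: Proof of Theorem 4.3

Let $\mathcal K$ stand for $\mathcal G$, $\mathcal C$, or $\mathcal S$. In each case, $n\in\mathcal K(\sigma)$ implies $n+\delta z\in\mathcal K(\sqrt{\sigma^2+\delta^2})$. Let $L(g;x,n)$ be either $R(g;x,n)$ or $\log\mathbb Ee^{\gamma\|g(x+n)-x\|^2}$. Both are nonnegative and convex in $g$.

**Lemma C.1.** *Let $\sigma'>\sigma$ and $\ell:\mathbb R^N\to[0,\infty]$, and put $\bar L(g;x)=\sup_{n\in\mathcal K(\sigma')}L(g;x,n)$. Suppose that for every finitely supported prior on $\{\ell<\infty\}$, some $g$ satisfies $\mathbb E\bar L(g;X)\le\mathbb E\ell(X)$. Then some $g$ satisfies $L(g;x,n)\le\ell(x)$ for all $x$ and all $n\in\mathcal K(\sigma)$.*

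*Proof.* We proceed in three steps.

*Finitely many signals.* Fix $x_1,\dots,x_m$ in $\{\ell<\infty\}$, and let
$$
W=\{w\in\mathbb R^m:\text{ some }g\text{ has }\bar L(g;x_j)\le w_j\text{ for all }j\}.
$$
This set is convex, upward closed, and contained in $[0,\infty)^m$. It is nonempty by the hypothesis for the uniform prior.

Suppose that $l=(\ell(x_j))_j$ lies outside its closure. Strict separation gives $p$ with $\inf_{w\in W}\langle p,w\rangle>\langle p,l\rangle$, and upward closedness forces $p\ge0$. Since $W\subset[0,\infty)^m$, the strict inequality persists when a small positive constant is added to all entries of $p$. After normalization, this contradicts the hypothesis. Hence, for every $\varepsilon>0$, some $g$ has $\bar L(g;x_j)\le\ell(x_j)+\varepsilon$ for all $j$.

*All signals.* We may assume that $\ell(x_0)<\infty$ for some $x_0$. Let $\mathcal H$ be the Hilbert space of $\mathbb R^N$-valued maps that are square integrable under $\mathcal N(x_0,\sigma'^2I)$. For $x$ with $\ell(x)<\infty$, for $\varepsilon>0$, and for $n\in\mathcal K(\sigma')$ having a Lebesgue density, define
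$$
A(x,n,\varepsilon)=\{g\in\mathcal H:L(g;x,n)\le\ell(x)+\varepsilon\}.
$$
These sets are convex. They are norm closed by Fatou's lemma along almost everywhere convergent subsequences, and hence weakly closed. The set $A(x_0,\sigma'z,1)$ is bounded, and hence weakly compact. By the first step, applied to finite sets containing $x_0$, the family has the finite intersection property. It therefore has a common element $g_0$.

*All noises.* Let $\delta^2=\sigma'^2-\sigma^2$ and $g(y)=\mathbb Eg_0(y+\delta z)$. This expectation is finite for every $y$ by the Cauchy–Schwarz inequality, because $\delta<\sigma'$. For $n\in\mathcal K(\sigma)$, the vector $n+\delta z$ has a density and lies in $\mathcal K(\sigma')$. Jensen's inequality gives $L(g;x,n)\le L(g_0;x,n+\delta z)\le\ell(x)$. $\blacksquare$

To prove Theorem 4.3, choose $\sigma'>\sigma$ such that the associated constant $c'$ satisfies $c'<1$ and $1/(1-c')\le\kappa$. Inequality (14) at scale $\sigma'$, together with $\mathbb EB(X)\le0$, verifies the hypothesis of Lemma C.1 for $L=R$ and $\ell=\kappa R_\eta(f;\cdot)$. $\blacksquare$

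## Appendix D: Proof of Theorem 4.4

Let $\sigma'=\eta/\sqrt{32}>\sigma$, and let $\ell(x)$ be the logarithm of the right side of (5). Fix a finitely supported prior. Given $X=x$, let $\zeta$ have density proportional to
$$
\varphi(\zeta)\exp\big(-3\gamma\|f(x+\zeta)-x\|^2\big).
$$
Let $k(x)$ be its relative entropy with respect to $\varphi$. Let $\mu_x$ be the law of $f(x+\zeta)$, and set $d(x)=\int\|u-x\|^2d\mu_x$. Both $k(x)$ and $d(x)$ are finite, and the definition of the tilt gives
$$
\ell(x)=2k(x)+6\gamma d(x).
$$

Take $Q$ to be the law of $f(X+\zeta)$, and let $g=g_{\mathrm{fp}}$ with $a=8\gamma$ and $b=6\gamma$. Then $a^2\sigma'^2=2\gamma$, and for $n\in\mathcal S(\sigma')$,
$$
\mathbb Ee^{F_x(b,an)-a\langle n,\bar\mu_x-x\rangle}\le\int e^{\gamma\|u-\bar\mu_x\|^2-3\gamma\|u-x\|^2}Q(du)\le e^{2\gamma d(x)+F_x(2\gamma,0)}.
$$
The second step uses $\|u-\bar\mu_x\|^2\le2\|u-x\|^2+2d(x)$. Exponentiating (13) therefore yields
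$$
\log\mathbb Ee^{\gamma\|g(x+n)-x\|^2}\le6\gamma d(x)+F_x(2\gamma,0)+D(\mu_x\|Q). \tag{15}
$$

Let $v=\mathbb E[\zeta\mid X=x]$. The Gibbs principle, applied to a linear function, gives $\gamma\|v\|^2/2\le k(x)$. From $\|u-x+v\|^2\ge0$ and convexity in $h$, we get
$$
F_x(2\gamma,0)\le\frac\gamma2\|v\|^2+F_x(\gamma,\gamma v)\le k(x)+\mathbb E\big[F_x(\gamma,\gamma\zeta)\mid X=x\big].
$$
Data processing gives $\mathbb ED(\mu_X\|Q)\le I(X;X+\zeta)$. By Lemma 4.1, the right side of (15) thus has mean at most $\mathbb E[6\gamma d(X)+2k(X)]=\mathbb E\ell(X)$. Lemma C.1 proves (5).

For the last assertion, the right side of (5) is at most $p^{-2}e^{6\gamma\varepsilon^2}$, and Markov's inequality applies. $\blacksquare$

## Appendix E: Proof of Theorem 4.5

By Jensen's inequality, it suffices to treat the posterior sample. Put $a=\rho^{-2}$. By (8), its MSE is
$$
G=-2\,\mathbb E\,\partial_sF_X(a,an).
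$$

**(a)** Assume $D(P\|Q)<\infty$, and set $b=\gamma+a^2\sigma^2$. The denominator in (6) equals $1-b/a$, so $b<a$. Convexity in $s$ gives
$$
\frac{a-b}2\,G\le\mathbb EF_X(b,an)-\mathbb EF_X(a,an).
$$
Write $I=I(X;X+\eta z)$. By (11) and (12), the first term is at most $-I$.

For the second term, let $U$ be a sample from the true posterior of $X$ given $X+\eta z$, and let $\mu_x$ be the law of $U$ given $X=x$. Then $U\sim P$, and
$$
\mathbb E\|U-X\|^2=2\operatorname{mmse}(\eta),\qquad\mathbb ED(\mu_X\|Q)=I(X;U)+D(P\|Q)\le I+D(P\|Q).
$$
Since $\mathbb E[n\mid X]=0$, inequality (9) gives $-\mathbb EF_X(a,an)\le a\operatorname{mmse}(\eta)+I+D(P\|Q)$. Adding the two bounds proves (6).

**(b)** Let $\eta=\rho^2/\sigma$ and write $n=\sigma z$. Then $an=z/\eta$ and $\gamma\le a$. Since $-\partial_sF_x$ is nonincreasing in $s$,
$$
G\le-2\,\mathbb E\,\partial_sF_X(\gamma,z/\eta).
$$
The right side is the MSE of the matched posterior sampler at level $\eta$, namely $2\operatorname{mmse}(\eta)$. $\blacksquare$

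## Appendix F: Proof of Theorem 5.1

**(a)** Fix $v\in(\sigma^2,\sigma^2/(1-r^2))$, and set $\beta_1=v/\sigma^2$ and $\beta_2=1+v/\eta^2$. Then $1<\beta_1<\beta_2$. Choose $\beta_1<\beta<\beta'<\beta_2$, and let $d(t)=(t-1-\log t)/2$, which increases for $t>1$.

The signal has $M=\lceil e^{kd(\beta)}\rceil$ blocks of length $k$, where $k\to\infty$. A uniformly chosen block $J$ has law $\mathcal N(0,vI_k)$, and the other blocks vanish.

*AWGN.* Let $f$ multiply each block of squared norm at least $\beta'k\eta^2$ by $v/(v+\eta^2)$ and set the other blocks to zero. By the Chernoff bound, the inactive blocks contribute at most
$$
M\eta^2\,\mathbb E[\chi_k^2;\chi_k^2\ge\beta'k]=M\eta^2k\,\mathbb P(\chi^2_{k+2}\ge\beta'k)\le M\eta^2k\beta'e^{-kd(\beta')}\to0
$$
to the MSE. The active block is kept with probability tending to one. Hence $\mathbb ER_\eta(f;X)\le kv/\beta_2+o(k)$.

*Mismatched noise.* Let $n$ vanish on block $J$ and be white with variance $\sigma^2$ elsewhere. Given $X$, its law lies in $\mathcal G(\sigma)$. Let $L_j$ be the likelihood ratio of $\mathcal N(0,vI_k)$ to $\mathcal N(0,\sigma^2I_k)$ at the observed block $y_j$. The posterior probability of $J=j$ is $w_j=L_j/\sum_iL_i$, and block $j$ of $\mathbb E[X\mid y]$ is $w_jy_j$.

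Write $\mathbb E_0$ for expectation under $y\sim\mathcal N(0,\sigma^2I)$. For every $\lambda>0$,
$$
\mathbb E[w_J;L_J\le\lambda]=\frac1M\sum_j\mathbb E_0[L_jw_j;L_j\le\lambda]\le\frac\lambda M.
$$
The law of large numbers gives $k^{-1}\log L_J\to d(\beta_1)$ in probability. Taking $\log\lambda=k(d(\beta_1)+d(\beta))/2$ shows that $w_J\to0$ in probability. Every denoiser therefore has MSE at least
$$
\mathbb E\big[(1-w_J)^2\|X\|^2\big]=kv(1-o(1)).
$$

Averaging (4) over this prior thus forces $\kappa\ge\beta_2-o(1)$. Finally, $\beta_2\to1/(1-r^2)$ as $v$ increases to $\sigma^2/(1-r^2)$.

**(b)** Rescale so that $\eta=1$, and choose $1<\beta<\beta'<4\sigma^2/e$. Let $K$ be the centered ball of radius $\sqrt{\beta N}$, whose volume is at most $(2\pi e\beta)^{N/2}$. Set $V=(2\pi e\beta')^{N/2}$.

*AWGN.* We follow Poltyrev (1994). The mean value theorem of Siegel (1945) implies the following: for $N\ge2$ and every continuous, compactly supported $\psi\ge0$, there is a lattice $\mathcal L$ of covolume $V$ with
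$$
\sum_{u\in\mathcal L\setminus\{0\}}\psi(u)\le V^{-1}\int\psi.
$$
Apply this to $\psi(u)=\mathbb P(z\in K,\ z-u\in K)$.

Let $f(y)$ be the lattice point in $y+K$ if there is exactly one, and let $f(y)=y$ otherwise. For $x\in\mathcal L$,
$$
\mathbb P(f(x+z)\ne x)\le\mathbb P(z\notin K)+(\beta/\beta')^{N/2},
$$
which is exponentially small in $N$. The error never exceeds $\|z\|+\sqrt{\beta N}$, so $\sup_{x\in\mathcal L}R_1(f;x)\to0$. Moreover, $f$ distinguishes any two lattice points with vanishing error probability. The minimum distance of $\mathcal L$ is therefore at least $2$ for large $N$.

*Mismatched noise.* Define $\Theta(t)=\sum_{u\in\mathcal L}e^{-\|u-t\|^2/(8\sigma^2)}$. Let $w\in\mathcal L$ have probabilities $e^{-\|u\|^2/(8\sigma^2)}/\Theta(0)$, and set $n=w/2$. Poisson summation over the dual lattice, as in Banaszczyk (1993), gives
$$
\Theta(t)=\frac{(8\pi\sigma^2)^{N/2}}V\sum_{\xi\in\mathcal L^*}e^{-8\pi^2\sigma^2\|\xi\|^2}\cos(2\pi\langle\xi,t\rangle).
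$$
Thus $\Theta(t)\le\Theta(0)$, and $\Theta(0)\ge(4\sigma^2/(e\beta'))^{N/2}\to\infty$. Completing the square gives
$$
\mathbb Ee^{\langle v,n\rangle}=e^{\sigma^2\|v\|^2/2}\,\frac{\Theta(2\sigma^2v)}{\Theta(0)},
$$
so $n\in\mathcal S(\sigma)$.

The signals $x$ and $x+u$ both produce the observation $x+u/2$ with probability $\mathbb P(w=u)$. For any $g$, the two squared errors at this observation sum to at least $\|u\|^2/2$. Let $\mathcal L_T$ be the set of lattice points of norm at most $T$. Summing over ordered pairs gives
$$
\sum_{x\in\mathcal L_T}R(g;x,n)\ge\sum_{x,\,x+u\in\mathcal L_T}\mathbb P(w=u)\frac{\|u\|^2}4.
$$
For each fixed $u$, the fraction of $x\in\mathcal L_T$ with $x+u\in\mathcal L_T$ tends to one as $T\to\infty$. Dividing by $|\mathcal L_T|$ and applying Fatou's lemma, we obtain
$$
\sup_{x\in\mathcal L}R(g;x,n)\ge\frac{\mathbb E\|w\|^2}4\ge1-\frac1{\Theta(0)}.
$$
For any fixed $\kappa$, this contradicts (4) when $N$ is large. $\blacksquare$

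## Appendix G: Proof of Theorem 5.2

**(a)** Put $a=\rho^{-2}$ and $\eta=\rho^2/\sigma$, so that $\gamma=a^2\sigma^2<a$. Fix $\theta>1$ and $\delta\in(0,1)$ with $\delta\gamma<(\theta-1)(a-\gamma)$. Let $A\to\infty$, and set
$$
A_1=A,\qquad A_2=\sqrt\theta A,\qquad M_1=\lceil e^{(1-\delta)\gamma A^2/2}\rceil,\qquad M_2=\lceil e^{a\theta A^2}\rceil.
$$
Let $X=0$ with probability $1/A$. Otherwise, let $X=(A_1e_{J_1},A_2e_{J_2})\in\mathbb R^{M_1+M_2}$, where $e_{J_1}$ and $e_{J_2}$ are independent, uniformly chosen coordinate vectors.

*AWGN of level $\eta$.* Estimate the second block by zero. In the first block, output $A$ at the entries exceeding $\sqrt{1-\delta/2}\,A$, and zero elsewhere. The expected number of wrong entries in that block is at most $M_1e^{-(1-\delta/2)\gamma A^2/2}+o(1)=o(1)$. Hence $\operatorname{mmse}(\eta)\le(\theta+o(1))A^2$.

*AWGN of level $\sigma$.* At the assumed level $\rho$, the posterior odds of a nonzero signal are $(A-1)L_1L_2$, where
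$$
L_i=\frac1{M_i}\sum_j\exp\big(aA_iy_{ij}-aA_i^2/2\big).
$$
Condition on $X\ne0$. The active entry contributes $M_i^{-1}\exp(aA_i^2/2+O_{\mathbb P}(A))$ to $L_i$. The other entries have total mean at most $\exp(-(a-\gamma)A_i^2/2)$. By Markov's inequality,
$$
\log L_1\le\tfrac12(a-\gamma+\delta\gamma)A^2+O_{\mathbb P}(A),\qquad\log L_2\le-\tfrac12(a-\gamma)\theta A^2+O_{\mathbb P}(A).
$$
By the choice of $\delta$, the odds tend to zero in probability, so $\|\hat X\|=o_{\mathbb P}(A)$. The MSE is therefore at least $(1+\theta-o(1))A^2$. The resulting ratio $(1+\theta)/\theta$ tends to $2$ as $\theta\downarrow1$.

**(b)** By assumption, there is a real $v\ne0$ for which $\Lambda_i=\exp(vn_i-\rho^2v^2/2)$ has mean in $(1,\infty]$. As $p\downarrow0$, the quantity $p^{-1}\log(1-p+p\Lambda_i)$ increases to $\Lambda_i-1$, and it is bounded below for $p\le1/2$. By monotone convergence, some $p\in(0,1)$ satisfies $\mathbb E\log(1-p+p\Lambda_i)>0$.

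Put $u=\rho^2v$, fix $\varepsilon\in(0,1)$, and take
$$
P=(1-\varepsilon)\delta_0+\varepsilon\big((1-p)\delta_0+p\delta_u\big)^{\otimes N}.
$$
When $X=0$, the posterior odds of the second component are
$$
\frac\varepsilon{1-\varepsilon}\prod_{i=1}^N(1-p+p\Lambda_i).
$$
They tend to infinity with $N$ by the law of large numbers. Within that component, the posterior mean has entries $up\Lambda_i/(1-p+p\Lambda_i)$. These are bounded and i.i.d., with a second moment $c_0>0$ that does not depend on $\varepsilon$.

The MSE is thus at least $(1-\varepsilon)(c_0-o(1))N$. On the other hand, $\operatorname{mmse}(\eta)\le\mathbb E\|X\|^2\le\varepsilon u^2N$ for every $\eta$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the claim. $\blacksquare$
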